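# Tensor decomposition just above the conciseness bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a concise tensor over $\mathbb F_q$ with side lengths $n_0\ge\dots\ge n_{D-1}$, and let $s=\sum_{d\ge2}n_d$. Yang's algorithm decides whether $T$ has rank at most $R=n_0+k$ in $O^*(q^{s+k(n_1+s)})$ time. We ask whether $n_1$ can be removed from the exponent. It can: for $k\ge1$, time $O^*(q^{O(k(k+s)q^s)})$ suffices. The double exponential in $s$ is necessary unless NP has subexponential algorithms, because over every finite field the case $k=1$, $D=3$, $n_2=O(\log n_0)$ is NP-complete. For $D=3$ we also give an algorithm with running time $O^*(q^{O(q^2(R-n_1)^3)})$. Over a fixed finite field, it tests whether a concise $n\times n\times n$ tensor has rank at most $n+k$ in time $2^{O(k^3)}\mathrm{poly}(n)$, in place of $2^{O((k+1)n)}$. Both algorithms are deterministic and use polynomial space.

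## 1 Introduction

A *rank-$R$ canonical polyadic decomposition* (CPD) writes a tensor $T\in\mathbb F^{n_0\times\dots\times n_{D-1}}$ as $\sum_{0\le r<R}\bigotimes_d(A_d)_{:,r}$, with factor matrices $A_d\in\mathbb F^{n_d\times R}$. The least possible $R$ is $\mathrm{rk}(T)$.

Row reduction lets us assume that $T$ is *concise*, meaning that its slices along each axis are linearly independent. Its rank is then at least every side length. We assume $D\ge3$ and $R\ge n_0\ge\dots\ge n_{D-1}$, and write
$$q=|\mathbb F|,\qquad k=R-n_0,\qquad s=\sum_{d\ge2}n_d .$$

Over a finite field, Yang [1] finds a rank-$R$ CPD, or proves that there is none, in time
$$O^*\big(q^{\min\{R,s\}+k(n_1+s)}\big).\tag{1}$$
That algorithm enumerates the last $k$ columns $Y_d$ of each factor matrix other than $A_0$. Its main gain over its predecessor comes from not enumerating $Y_0$. A second idea keeps $n_1$ out of the term $\min\{R,s\}$. So $n_1$ remains in the exponent only because $Y_1$ is enumerated.

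**Problem 1.** Can the enumeration of $Y_1$ be avoided too? That is, can $n_1$ be removed from the exponent, and at what cost in the other parameters?

The natural hope is time $O^*(q^{O((k+1)s)})$, which (1) achieves when $k=0$. Our first algorithm removes $n_1$, but at a much higher cost.

**Theorem 1.** *Let $T$ be a concise tensor over a finite field, and let $k\ge1$. One can find a rank-$R$ CPD of $T$, or determine that there is none, in $O^*\big(q^{O(k(k+s)q^s)}\big)$ time and $O^*(1)$ space.*

When $D=3$ and $n_1$ is also close to $R$, all side lengths can be removed.

**Theorem 2.** *For a concise 3-dimensional tensor over a finite field, the same task can be done in $O^*\big(q^{O(q^2(R-n_1)^3)}\big)$ time and $O^*(1)$ space.*

Finally, the natural hope is false already for $k=1$, unless P = NP.

**Theorem 3.** *Consider the problem of deciding whether a concise 3-dimensional tensor has rank at most $n_0+1$.*

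*(a) Over each fixed finite field, it is NP-complete even when $n_2\le\log_q n_0+3$.*

*(b) Over each of $\mathbb Q,\mathbb R,\mathbb C$, solvability of polynomial systems with rational coefficients reduces to it in polynomial time, even when $n_2=3$.*

Part (a) explains the form of both algorithms. If the case $k=1$ could be solved in time $O^*(2^{2^{o(s)}})$, then every problem in NP could be solved in time $2^{N^{o(1)}}$ on inputs of length $N$. Also, $R-n_1$ cannot be replaced by $R-n_0$ in Theorem 2 unless P = NP.

Over a fixed finite field, the comparison with (1) is as follows, up to polynomial factors.

| Instances | Bound (1) | This paper |
|---|---|---|
| $n\times n\times n$, $R=n+k$ | $2^{\Theta((k+1)n)}$ | $2^{O(k^3)}$ |
| $k\ge1$ and $s$ constant | $2^{\Theta(n_1)}$ | polynomial |
| $D=3$, $n_2=O(\log n_0)$ | polynomial for $k=0$ | NP-complete for $k=1$ |

In the first row, the new bound is polynomial for $k=O((\log n)^{1/3})$, and it improves on (1) whenever $k=o(\sqrt n)$.

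### 1.1 Prior work

- **Exact search.** Yang's thesis [2] adds pruning rules to [1] and retains the bound (1). Wang [3] searches over extensions of the slice space that are spanned by rank-1 matrices. We use the same standard reformulation.

- **Small rank.** Bhargava, Saraf and Volkovich [4] and Peleg, Shpilka and Volk [5] give algorithms that are efficient when $R$ itself is small. Our parameters can be small while $R$ is arbitrarily large.

- **Generic tensors.** Koiran [6] and Kothari, Moitra and Wein [7] decompose tensors of rank greater than the side length, under genericity assumptions. Theorem 2 makes no such assumption. Like Koiran, we use Strassen's idea [8] of bordering the slices until they can be diagonalized together.

- **Two slices.** For $D=3$ and $n_2=2$, Ja'Ja' [9] determines the rank over sufficiently large fields from the Kronecker canonical form.

- **Hardness.** Håstad [10] proved that tensor rank is NP-complete over finite fields. Schaefer and Štefankovič [11] and Shitov [12] showed that it is as hard as solving polynomial systems. Shitov's reduction is the closest to Theorem 3. Its threshold exceeds the number of slices by two, and both other sides are polynomially long. Theorem 3 lowers the gap to one and makes one side logarithmic or constant. As in these works and in [13], we use rank-1 slices to make chosen directions free.

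### 1.2 Notation

- $O^*$ hides factors polynomial in $R$, $q$ and the number of entries of the input.
- $\langle\cdots\rangle$ denotes linear span.
- $v\times_dT$ is the contraction of $T$ with the vector $v$ along axis $d$.
- The *axis-$d$ rank* of $T$ is the dimension of the span of its axis-$d$ slices.
- To *guess* an object means to try every possibility in turn.

## 2 Conciseness and covers

Let $L$ be the span of the axis-0 slices of a concise tensor $T$, so $\dim L=n_0$. A *cover* of $L$ is a space $\widetilde L\supseteq L$ spanned by rank-1 tensors. Its *excess* is $\dim\widetilde L-\dim L$. The following facts are standard.

**Lemma 1.** *(a) $\mathrm{rk}(T)\le n_0+k$ if and only if $L$ has a cover of excess at most $k$.*

*(b) In a minimal CPD of any tensor, $\mathrm{rk}(A_d)$ equals the axis-$d$ rank.*

*Proof.* A CPD expresses the slices as combinations of the tensors $\bigotimes_{d\ge1}(A_d)_{:,r}$, with coefficient matrix $A_0$. Conversely, any such expression is a CPD. This gives (a). In a minimal CPD these tensors are independent, since otherwise one could be dropped. This gives (b) for $d=0$, and the other axes are symmetric. ∎

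## 3 Algorithms

### 3.1 Removing $n_1$

We prove Theorem 1. It needs one familiar observation about polynomials of low degree.

**Lemma 2.** *If some linear combination of $\delta\times\delta$ matrices $M_1,\dots,M_e$ over $\mathbb F_q$ is invertible, then so is some combination of at most $\delta$ of them.*

*Proof.* Reduce $\det(\sum y_iM_i)$ modulo all $y_i^q-y_i$. The result is nonzero and has degree at most $\delta$. Pick one of its monomials and set all variables outside it to zero. What remains is a nonzero reduced polynomial, hence a nonzero function. ∎

Let $\Sigma$ be the set of rank-1 tensors of shape $n_2\times\dots\times n_{D-1}$, so $|\Sigma|\le q^s$. By solving one linear system for each $c\in\Sigma$, compute
$$L_0=\sum_{c\in\Sigma}L\cap(\mathbb F^{n_1}\otimes c),$$
together with a basis of rank-1 tensors. Put $\delta=\dim L/L_0$.

Suppose $\widetilde L$ is a cover of excess at most $k$. For each $c$, the space $L\cap(\mathbb F^{n_1}\otimes c)$ has codimension at most $k$ in $\widetilde L\cap(\mathbb F^{n_1}\otimes c)$. The latter spaces span $\widetilde L$, so $\delta\le kq^s$. We reject if this inequality fails.

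The space $\widetilde L/L_0$ has a basis of at most $\delta+k$ tensors $b_r\otimes c_r$ with $c_r\in\Sigma$. After row reduction, reordering and padding with $b_r=0$, the subspace $L/L_0$ has a basis
$$\ell_i=b_i\otimes c_i+\sum_{0\le j<k}C_{ij}\,b_{\delta+j}\otimes c_{\delta+j},\qquad 0\le i<\delta .$$
Conversely, suppose tensors $\ell_i$ of this form lie in $L$ and are independent modulo $L_0$. Then $L_0$ and the $b_r\otimes c_r$ span a cover of excess at most $k$.

Guess $C$ and all the $c_r$. The conditions $\ell_i\in L$ are now linear in the $b_r$. On their solution space, the coordinates of the $\ell_i$ in $L/L_0$ form a linear space of $\delta\times\delta$ matrices, in which we need an invertible one. By Lemma 2, $(q\delta^2)^\delta$ trials suffice. The total number of cases is at most
$$q^{\delta k}\cdot q^{s(\delta+k)}\cdot(q\delta^2)^\delta=q^{O(k(k+s)q^s)}.$$
Since $\delta\le n_0$, each case takes polynomial time and space. This proves Theorem 1.

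### 3.2 Three-dimensional tensors with few slices

We turn to Theorem 2. In this subsection and the next, $T$ is concise of shape $n_0\times n_1\times m$, with the side lengths in any order, and $R\ge n_0,n_1$. Define the *slack*
$$\kappa=(R-n_0)+(R-n_1).$$
For the input of Theorem 2, $\kappa\le2(R-n_1)$. We first prove a bound that is useful when $m=O(\kappa)$.

**Proposition 1.** *For $\kappa\ge1$, one can find a rank-$R$ CPD of $T$, or determine that there is none, in $O^*(q^{O(mq^2\kappa^2)})$ time and $O^*(1)$ space.*

Identify $\mathbb F^m$ with the field $K=\mathbb F_{q^m}$, so that $T$ becomes a matrix $M\in K^{n_0\times n_1}$. Call $X\in K^{R\times R}$ *split* if
$$X=A\,\mathrm{Diag}(c)\,B^\intercal\quad\text{with}\quad A,B\in\mathrm{GL}(R,\mathbb F),\ c\in(K\setminus\{0\})^R.$$

Then $\mathrm{rk}(T)\le R$ if and only if $M$ is the upper left corner of a split matrix. Indeed, a split matrix restricts to a CPD of its corner. Conversely, write each zero term of a rank-$R$ CPD as $0\otimes0\otimes1$. By conciseness, the first two factor matrices have full row rank, so they extend to invertible matrices.

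Splitness can be expressed by one matrix equation. Let $X^\sigma$ be the result of raising each *entry* of $X$ to the power $q$.

**Lemma 3.** *An invertible matrix $X$ is split if and only if $Y=X^{-1}X^\sigma$ satisfies $Y^q=Y^\sigma$. In that case $A,B,c$ can be found in $O^*(|K|)$ time.*

*Proof.* If $X$ is split, then $Y$ is conjugate to a diagonal matrix by a matrix over $\mathbb F$. The equation follows.

Conversely, iterating the equation gives $Y^{q^m}=Y^{\sigma^m}=Y$, so $Y$ is diagonalizable over $K$. If $Yv=\lambda v$, then $Y^qv^\sigma=Y^\sigma v^\sigma=\lambda^qv^\sigma$. Since $Y$ is diagonalizable and $\lambda\mapsto\lambda^q$ is injective, $Yv^\sigma=\lambda v^\sigma$.

Thus each eigenspace is stable under $\sigma$, and its reduced row echelon basis has entries in $\mathbb F$. These bases give the columns of a matrix $P\in\mathrm{GL}(R,\mathbb F)$. A column $p$ with eigenvalue $\lambda$ satisfies $(Xp)^\sigma=XYp=\lambda Xp$. So the line through $Xp$ is stable under $\sigma$, and $Xp$ is a multiple of a vector over $\mathbb F$. Hence $XP=A\,\mathrm{Diag}(c)$, as required. The eigenspaces can be found by trying every $\lambda\in K$. ∎

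It remains to solve for an unknown border. We will reduce this to many linear equations and a few bilinear ones. The next lemma is a special case of a known result on quadratic systems [14].

**Lemma 4.** *A system of $e$ equations $\beta_i(u,v)=0$ over $\mathbb F_q$, each affine in the vector $u$ and affine in the vector $v$, can be solved in $O^*(q^e)$ time and polynomial space.*

*Proof.* For $\lambda\in\mathbb F^e$, let $N_\lambda(a)$ count the pairs with $\sum\lambda_i\beta_i(u,v)=a$. A solution contributes $q^e$ to $\sum_\lambda(N_\lambda(0)-N_\lambda(1))$, and every other pair contributes zero.

To compute one summand, write $\sum\lambda_i\beta_i=\phi(u)\cdot v+\psi(u)$ with $\phi,\psi$ affine. The vectors $u$ with $\phi(u)\ne0$ contribute zero, and the rest can be counted by linear algebra. So we can count solutions. Fixing the variables one at a time then produces a solution, if there is one. ∎

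Let $u,v$ be unknown vectors over $\mathbb F$. A *perturbed matrix* is an expression $M_i+U_iV_i$ in which $M_i\in K^{R\times R}$ is given, $U_i\in K^{R\times\kappa}$ is a given $\mathbb F$-linear function of $u$, and $V_i\in K^{\kappa\times R}$ is a given $\mathbb F$-linear function of $v$.

**Lemma 5.** *Consider a system in which each equation equates two products of perturbed matrices, with $\ell$ factors in total. It can be solved in $O^*(|K|^{O(\ell^2\kappa^2)})$ time and polynomial space.*

*Proof.* For all positions $i<j$ in the same product, guess the $\kappa\times\kappa$ matrix
$$G_{ij}=V_iM_{i+1}\cdots M_{j-1}U_j.\tag{2}$$
Expand each product, grouping terms by the first and last positions at which $U_iV_i$ is chosen. Subject to (2),
$$\prod_{i=1}^h(M_i+U_iV_i)=M_1\cdots M_h+\sum_{i\le j}(M_1\cdots M_{i-1}U_i)\,\Gamma_{ij}\,(V_jM_{j+1}\cdots M_h).$$
Here $\Gamma_{ii}=I$ and $\Gamma_{ij}=\sum_{i\le l<j}\Gamma_{il}G_{lj}$ are known.

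An equation with $h$ factors in total therefore becomes $\mathbf U\mathbf V=N$. The matrix $N$ is known, $\mathbf U$ and $\mathbf V$ are $\mathbb F$-linear in $u$ and $v$ respectively, and the inner dimension is $h\kappa$. Reject if $\mathrm{rk}(N)>h\kappa$. Otherwise write $N=-\mathbf U_0\mathbf V_0$ with inner dimension $h\kappa$. The equation becomes
$$\begin{bmatrix}\mathbf U&\mathbf U_0\end{bmatrix}\begin{bmatrix}\mathbf V\\ \mathbf V_0\end{bmatrix}=0 .$$
This holds exactly when some subspace of $K^{2h\kappa}$ contains the columns of the right matrix and lies in the kernel of the left matrix. Guess one such subspace for each equation. There are $|K|^{O(\ell^2\kappa^2)}$ guesses altogether.

Each guess imposes affine conditions on $u$ and on $v$ separately. Parametrize their solution sets. Only (2) remains, and it consists of at most $m\ell^2\kappa^2$ equations over $\mathbb F$ to which Lemma 4 applies. ∎

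*Proof of Proposition 1.* The corner of an invertible $R\times R$ matrix has rank at least $R-\kappa$, so reject if $\mathrm{rk}_K(M)<R-\kappa$. Otherwise $M$ has an invertible completion $X_0$. To construct one, bring $M$ to rank normal form and complete that form to a permutation matrix.

Every invertible completion $X$ satisfies $\mathrm{rk}(X-X_0)\le\kappa$, and hence $\mathrm{rk}(X^{-1}-X_0^{-1})\le\kappa$. So put $X=X_0+UV$ and $X'=X_0^{-1}+U'V'$, with inner dimension $\kappa$. Let $E_d$ be the diagonal projection onto the first $n_d$ coordinates. By Lemma 3, we must solve
$$E_0XE_1=E_0X_0E_1,\qquad X'X=I,\qquad (X'X^\sigma)^q=(X')^\sigma X^{\sigma^2}.$$
Let $u$ list the $\mathbb F$-coordinates of $U,U'$, and let $v$ list those of $V,V'$. Since $\sigma$ is an $\mathbb F$-linear field automorphism, every factor above is a perturbed matrix. Apply Lemma 5 with $\ell=O(q)$, and recover the CPD with Lemma 3. ∎

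### 3.3 Three-dimensional tensors with many slices

When $m>6\kappa$, we will produce a short list that contains one term of a minimal CPD.

For the analysis, suppose $\mathrm{rk}(T)\le R$ and fix a minimal CPD $T=\sum_ra_r\otimes b_r\otimes c_r$. Its first two factor matrices $A,B$ have full row rank, and their nullities satisfy $k_A+k_B\le\kappa$.

The *support* of $v\in\mathbb F^{n_1}$ is $\{r:b_r\cdot v\ne0\}$. Let $V_I$ be the space of vectors with support in $I$. The map $v\mapsto B^\intercal v$ is injective and its image has codimension $k_B$. Hence
$$|I|-k_B\le\dim V_I\le|I|.\tag{3}$$
For a subspace $H\subseteq\mathbb F^m$, define
$$I(H)=\{r:c_r\in H\},\qquad V(H)=\{v:v\times_1T\in\mathbb F^{n_0}\otimes H\}.$$
Define $W_I$ and $W(H)$ in the same way, with axes 0 and 1 exchanged.

The set $I(H)$ is unknown, but $V(H)$ can be computed by linear algebra. Its dimension approximates $|I(H)|$.

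**Lemma 6.** *$V_{I(H)}$ is a subspace of $V(H)$ of codimension at most $k_A$. Consequently $-k_B\le\dim V(H)-|I(H)|\le k_A$.*

*Proof.* The inclusion is clear. Let $\phi:\mathbb F^m\to\mathbb F_{q^m}$ be an $\mathbb F$-linear map with kernel $H$. Every $v\in V(H)$ satisfies
$$\sum_{r\notin I(H)}(b_r\cdot v)\,\phi(c_r)\,a_r=0.$$
Take vectors $v$ that are independent modulo $V_{I(H)}$. Their sequences $(b_r\cdot v)_{r\notin I(H)}$ are independent over $\mathbb F$, hence over $\mathbb F_{q^m}$. They remain independent when coordinate $r$ is multiplied by $\phi(c_r)\ne0$. They then give independent vectors in the kernel of $A$, so there are at most $k_A$ of them. The last claim follows from (3). ∎

These approximate counts suffice to locate the vectors $c_r$.

**Lemma 7.** *Given $H'\subseteq\mathbb F^m$ of codimension greater than $4\kappa$, one can compute in $O^*(q^{O(q\kappa^2)})$ time a space $H^*\supseteq H'$ with $\dim H^*/H'\le2\kappa+1$ that contains some $c_r\notin H'$.*

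*Proof.* For $H\supseteq H'$, put $z(H)=|I(H)\setminus I(H')|$ and $\Delta(H)=\dim V(H)/V(H')$. Lemma 6 gives $|\Delta(H)-z(H)|\le\kappa$.

Start with $H=\mathbb F^m$. The $c_r$ span this space, so $z(H)>4\kappa$ and $\Delta(H)>3\kappa$. While $\dim H/H'\ge2$, choose a subspace of codimension two in $H$ that contains $H'$. Examine the $q+1$ hyperplanes of $H$ through it. If one of them has $\Delta>3\kappa$, replace $H$ by it. Otherwise stop.

At the end, $z(H)>2\kappa$. If $\dim H/H'=1$, return $H$. Otherwise $H$ is the union of $q+1$ hyperplanes that each have $z\le4\kappa$, so $\Delta(H)\le(4q+5)\kappa$.

We can therefore enumerate all $(\kappa+1)$-dimensional subspaces of $V(H)/V(H')$. For each one, let $H^*$ be the sum of $H'$ and the row spaces of the corresponding matrices $v\times_1T$. Return $H^*$ if $\dim H^*/H'\le2\kappa+1$. Any returned space has $\Delta(H^*)\ge\kappa+1$, and so $z(H^*)\ge1$.

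To see that some choice succeeds, extend $H'$ by the $c_r$ for $2\kappa+1$ indices in $I(H)\setminus I(H')$. The resulting space $H''\subseteq H$ has $\Delta(H'')\ge\kappa+1$. Any $(\kappa+1)$-dimensional subspace of $V(H'')/V(H')$ is accepted. ∎

If a bound in this proof fails during execution, or no space is returned, we stop and report that $\mathrm{rk}(T)>R$.

Now let $m>6\kappa$. Starting from $H'=0$, apply Lemma 7, guess a vector in $H^*\setminus H'$, and add it to $H'$. Continue until $2\kappa+1$ vectors have been chosen. Call the resulting sequences *candidate tuples*. There are at most $q^{(4\kappa+1)(2\kappa+1)}$ of them. Each is linearly independent, and at least one consists entirely of vectors $c_r$.

Some terms can be subtracted without branching. Call $c\ne0$ *removable* if there are $w\in W(\langle c\rangle)$ and $v\in V(\langle c\rangle)$ such that contracting $T$ with both gives a nonzero vector. This can be tested by linear algebra.

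**Lemma 8.** *(a) If $c$ is removable, one can compute $a,b$ such that $T'=T-a\otimes b\otimes c$ has rank $\mathrm{rk}(T)-1$, and $(T',R-1)$ has slack $\kappa$.*

*(b) If $c_r$ is not removable, then $|I(\langle c_r\rangle)|\le\kappa$, and $(T-a_r\otimes b_r\otimes c_r,\ R-1)$ has slack less than $\kappa$.*

*Here slack is measured after making the tensor concise.*

*Proof.* (a) We use the substitution method. After scaling, $v\times_1T=a\otimes c$ and $w\times_0T=b\otimes c$, with $w\cdot a=v\cdot b=1$. Then $w\times_0T'=0$ and $v\times_1T'=0$. So both axis ranks drop by one, and the slack is unchanged.

Some term of a minimal CPD has $w\cdot a_r\ne0$. Project axis 0 onto $w^\perp$ along $a_r$, and project axis 1 onto $v^\perp$ along $b$. This kills term $r$ and sends $T$ to $T'$. Hence $\mathrm{rk}(T')\le\mathrm{rk}(T)-1$. The reverse inequality is trivial.

(b) Put $I=I(\langle c_r\rangle)$, and write $c_j=\lambda_jc_r$ for $j\in I$. If $|I|>\kappa$, then (3) and its analogue give $\dim W_I+\dim V_I>|I|$. The images of these two spaces in $\mathbb F^I$ then cannot be orthogonal under the nondegenerate form $\sum\lambda_jx_jy_j$. So $c_r$ would be removable.

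The terms other than $r$ form a minimal CPD. By Lemma 1(b), the new axis ranks are the ranks of $A$ and $B$ with column $r$ deleted. If both dropped, there would be vectors $w$ and $v$ with support exactly $\{r\}$, and $c_r$ would be removable. So at most one drops, and the slack decreases. ∎

It remains to locate $a_r$ and $b_r$. Take a candidate tuple and one of its entries $c$. Let $H_1$ be the span of $c$ and the earlier entries. Let $H_2$ be the span of $c$ and the later entries. Choose $x$ with $x\cdot c=1$ that is orthogonal to all other entries, and put $M=x\times_2T$. Define
$$S_A=MV(H_1)\cap MV(H_2),\qquad S_B=M^\intercal W(H_1)\cap M^\intercal W(H_2).$$

**Lemma 9.** *Suppose the tuple consists of vectors $c_r$, none of them removable. For at least one entry $c=c_r$, we have $a_r\in S_A$, $b_r\in S_B$, and $\dim S_A,\dim S_B\le4\kappa$.*

*Proof.* Let $\alpha_r$ and $\beta_r$ be the $r$-th coordinate functionals on $\ker A$ and $\ker B$. The pairs $(\alpha_r,\beta_r)$ lie in a space of dimension at most $\kappa$. Among the $2\kappa+1$ pairs belonging to the tuple, at most $\kappa$ lie outside the span of their predecessors, and at most $\kappa$ lie outside the span of their successors. Choose an entry $c_r$ whose pair lies in both spans.

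A linear relation among the $\beta_j$ is a vector orthogonal to $\ker B$, so it has the form $B^\intercal v$. Thus some $v$ has $b_r\cdot v=1$ and is supported on $r$ and its predecessors. This $v$ lies in $V(H_1)$ and satisfies $Mv=a_r$. The same argument applies to $H_2$, so $a_r\in S_A$.

Put $I_i=I(H_i)$ and $P_i=\langle a_j:j\in I_i\rangle$. By Lemma 6, a subspace of codimension at most $k_A$ in $MV(H_i)$ lies in $P_i$. Moreover,
$$\dim(P_1\cap P_2)\le|I_1|+|I_2|-(|I_1\cup I_2|-k_A)=|I_1\cap I_2|+k_A.$$
Since $H_1\cap H_2=\langle c_r\rangle$, Lemma 8(b) gives $|I_1\cap I_2|\le\kappa$. Therefore $\dim S_A\le\kappa+3k_A\le4\kappa$. The claims about $S_B$ are symmetric. ∎

**Algorithm 1:** SEARCH$(T,R)$

1. If $T=0$, return the empty CPD. Otherwise make $T$ concise. If $R<\max\{n_0,n_1\}$, return null.
2. If $m\le6\kappa$, return the result of Proposition 1.
3. If some entry of some candidate tuple is removable, subtract the term from Lemma 8(a) and recurse with $R-1$. Return the result with this term appended, or null if the call fails.
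4. For each entry $c$ of each candidate tuple with $\dim S_A,\dim S_B\le4\kappa$, try all $a\in S_A$ and $b\in S_B$. Recurse on $(T-a\otimes b\otimes c,\ R-1)$ whenever this lowers the slack. If a call succeeds, append the term and return the CPD.
5. Return null.

*Proof of Theorem 2.* Every returned CPD is valid and has at most $R$ terms. If $\mathrm{rk}(T)\le R$, then Proposition 1 and Lemmas 7–9 show, by induction on $R$, that a CPD is returned.

Step 3 does not branch, and it occurs at most $R$ times along a recursion path. Step 4 has $q^{O((\kappa+1)^2)}$ branches and lowers the slack. A call with negative slack returns in step 1. So there are $O^*(q^{O(\kappa^3)})$ calls, and each costs $O^*(q^{O(q^2\kappa^3)})$. All enumerations can be done one item at a time, so the space is polynomial. ∎

## 4 Hardness

In this section $\mathbb F$ is any field. By introducing variables for intermediate products, any polynomial system can be put in the form
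$$f_jg_j=h_j\qquad(1\le j\le N),\tag{4}$$
where $f_j,g_j,h_j$ are affine functions of $\xi\in\mathbb F^n$. Solvability of such systems is NP-hard over every field, by the usual encoding of 3-SAT [12, Observation 8].

**Proposition 2.** *Given a system (4), an integer $m\ge3$, and $3N+1$ distinct vectors in $\mathbb F^{m-2}$, one can construct in polynomial time a concise $n_0\times n_1\times m$ tensor with $n_0\ge n_1\ge4N+4$. Its rank is at most $n_0+1$ if and only if (4) is solvable.*

Theorem 3 follows. For (a), take $m=2+\lceil\log_q(3N+1)\rceil$; a CPD certifies membership in NP. For (b), take $m=3$ and the scalars $0,\dots,3N$.

The one extra dimension of a cover will hold a solution of (4). We first express (4) as a spanning condition. We then realize that condition by rank-1 matrices. Finally, a small gadget forces the extra dimension to have the intended form.

### 4.1 A spanning condition

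Homogenize $f_j,g_j,h_j$ to linear forms in $x=(x_0,\xi)\in X=\mathbb F^{n+1}$. Let $Y$ have basis $y_1,y_1',\dots,y_N,y_N'$. Put $V_0=X\times Y\times Y$, and identify $X$ with its first factor.

Let $U_1,\dots,U_{3N+1}$ be the following subspaces of $V_0$. The first is $X$. For each $j$ there are three more:
$$\begin{aligned}
&\{(x,\ x_0y_j',\ x_0y_j'):x\in X\},\\
&\{(x,\ x_0y_j,\ x_0y_j):f_j(x)=h_j(x)=0\},\\
&\{(x,\ x_0y_j+g_j(x)y_j',\ f_j(x)y_j+h_j(x)y_j'):x\in X\}.
\end{aligned}$$
Call $(x,\mu)\in X\times Y$ *admissible* if $(x,\mu,t\mu)\in U_p$ for some $p$ and some $t\ne0$.

**Lemma 10.** *(a) If $\xi$ solves (4) and $x=(1,\xi)$, then $\langle x\rangle\times Y$ is spanned by admissible pairs.*

*(b) If, for some $x$, the second entries of the admissible pairs in $\langle x\rangle\times Y$ span $Y$, then (4) is solvable.*

*Proof.* (a) The pairs $(x,0)$ and $(x,y_j')$ are admissible with $t=1$. If $f_j(x)=0$, so is $(x,y_j)$. Otherwise $(x,y_j+g_j(x)y_j')$ is admissible with $t=f_j(x)$. These pairs span.

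(b) For each $j$, some admissible pair has a nonzero coefficient of $y_j$. It comes from the second or third subspace for $j$, and after scaling its first entry is $x$, with $x_0\ne0$. Either $f_j(x)=h_j(x)=0$, or $f_j(x)=tx_0$ and $h_j(x)=tg_j(x)$. In both cases $f_j(x)g_j(x)=x_0h_j(x)$. So $x/x_0$ gives a solution. ∎

### 4.2 Realizing admissible pairs

Let $e_0,\dots,e_{m-1}$ be the standard basis of $\mathbb F^m$. Put $G=\langle e_2,\dots,e_{m-1}\rangle$ and $H=\langle e_0\rangle+G$. Let $\gamma_1,\dots,\gamma_{3N+1}\in G$ be the given distinct vectors. Set
$$U_0=X,\qquad\omega_0=e_0+e_2,\qquad\omega_p=e_1+\gamma_p\quad(p\ge1).$$
For each $p\ge0$, let $W_p$ be a new copy of $U_p$, and write $u^{(p)}$ for the copy of $u$. Put $V_1=V_0\oplus\bigoplus_pW_p$. Define a subspace of $V_1\otimes\mathbb F^m$ by
$$J=V_0\otimes G+\sum_pW_p\otimes e_0+\sum_p\{(u^{(p)}-u)\otimes\omega_p:u\in U_p\}.$$
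It is spanned by rank-1 matrices. Since $e_0$ and $\omega_p$ are independent, comparing $W_p$-components shows that this sum is direct and that
$$J\cap(V_0\otimes\mathbb F^m)=V_0\otimes G.\tag{5}$$

For $v\in V_0$ and $\mu\in Y$, put
$$E(v,\mu)=\big(v+(0,\mu,0)\big)\otimes e_0-(0,0,\mu)\otimes e_1 .$$
Say that $c\ne0$ *reaches* $(v,\mu)$ if $E(v,\mu)\equiv b\otimes c\pmod J$ for some $b\in V_1$.

**Lemma 11.** *(a) If $c\in H$ reaches $(v,\mu)$, then $\mu=0$.*

*(b) The vector $e_2$ reaches $(v,0)$ if and only if $v\in X$.*

*(c) A pair in $X\times Y$ is reached by some $c\notin H$ if and only if it is admissible.*

*Proof.* Write $E(v,\mu)=M_0\otimes e_0+M_1\otimes e_1$. Suppose it is congruent to $b\otimes c$, where $b=b_0+\sum_pu_p^{(p)}$ with $b_0\in V_0$.

The $W_p$-component of $J$ lies in $W_p\otimes\langle e_0,\omega_p\rangle$. So $u_p=0$ unless $c=\alpha\omega_p+\beta e_0$, and in that case $u_p^{(p)}\otimes c\equiv\alpha u_p\otimes\omega_p$. After these replacements, (5) lets us compare the coefficients of $e_0$ and $e_1$.

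(a) If $c\in H$, then $\alpha=0$ for every relevant $p\ge1$. Also $\omega_0\in H$. Hence $M_1=0$.

(b) If $c=e_2=\omega_0-e_0$, then only $p=0$ contributes, and $M_0=u_0\in X$. Conversely, $v\otimes e_0\equiv v^{(0)}\otimes e_2$ for $v\in X$.

(c) Scale $c$ to the form $te_0+e_1+\gamma$ with $\gamma\in G$. Only an index $p\ge1$ with $\gamma_p=\gamma$ can contribute. Let $u=u_p$ if there is such an index, and $u=0$ otherwise. Then $M_0=tb_0$ and $M_1=b_0+u$. For $v=x\in X$, this gives
$$(x,\mu,t\mu)=M_0-tM_1=-tu.$$
If $tu\ne0$, the pair is admissible by definition. If $tu=0$, it is $(0,0)$, which is also admissible.

Conversely, suppose $(x,\mu,t\mu)\in U_p$ with $t\ne0$. Take $c=te_0+\omega_p$, $u=-(x,\mu,t\mu)/t$, and $b=M_1-u+u^{(p)}$. ∎

### 4.3 Forcing the extra dimension

Let $Z$ have basis $z_0,z_1,z_2$, and define
$$L_Z=z_0\otimes H+\langle z_1\otimes e_0-z_0\otimes e_1,\ \ z_2\otimes e_2-z_0\otimes e_1\rangle .$$

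**Lemma 12.** *The only cover of $L_Z$ with excess at most one is*
$$L_Z^*=z_0\otimes\mathbb F^m+\langle z_1\otimes e_0,\ z_2\otimes e_2\rangle,$$
*and its excess is exactly one.*

*Proof.* The two spaces have dimensions $m+1$ and $m+2$, and $L_Z^*$ is clearly a cover.

Any cover of excess at most one is spanned by $z_0\otimes H$ and three matrices $b_i\otimes c_i$, some possibly zero. Taking coefficients of $e_1$ shows that
$$z_0\in\langle b_i:c_i\notin H\rangle.\tag{6}$$
The cover contains $z_1\otimes e_0-z_2\otimes e_2$. Write this matrix as $\sum\lambda_ib_i\otimes c_i$ modulo $z_0\otimes H$. It has rank two modulo $z_0$. Hence at least two $\lambda_i$ are nonzero, and the $b_i$ span $Z/\langle z_0\rangle$. Together with (6), this shows that the $b_i$ form a basis of $Z$.

The coefficient of $e_1$ in this matrix is zero. By independence of the $b_i$, we get $c_i\in H$ whenever $\lambda_i\ne0$. By (6), exactly one $c_i$ lies outside $H$, and its $b_i$ is a nonzero multiple of $z_0$. The cover therefore contains $z_0\otimes e_1$, so it equals $L_Z^*$. ∎

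*Proof of Proposition 2.* Put
$$L_1=J+\{E(0,\mu):\mu\in Y\},\qquad L=L_1\oplus L_Z\subseteq(V_1\oplus Z)\otimes\mathbb F^m .$$
Take a basis of $L$ as the slices of $T$. The columns of these matrices span $V_1\oplus Z$, and their rows span $\mathbb F^m$. So $T$ is concise. Its side lengths satisfy
$$n_0=(m-2)\dim V_0+2\sum_p\dim U_p+2N+m+1,\qquad n_1=\dim V_0+\sum_p\dim U_p+3,$$
which gives $n_0\ge n_1\ge4N+4$.

Let $J'=J+z_0\otimes H$. For $x\in X$, define $L(x)=L+\langle(x+z_1)\otimes e_0\rangle$. Modulo $J'$, the elements of $L(x)$ are exactly
$$E\big((\lambda_0+\lambda_1+\lambda_2)x,\ \mu\big)+\lambda_0z_0\otimes e_1+\lambda_1z_1\otimes e_0+\lambda_2z_2\otimes e_2.\tag{7}$$
The $Z$-component determines the $\lambda_i$, and then (5) determines $\mu$. So $(\lambda_0,\lambda_1,\lambda_2,\mu)$ are linear coordinates on $L(x)/J'$.

*A solution gives a cover.* Let $x=(1,\xi)$ come from a solution. The following elements of $L(x)/J'$ have representatives of rank at most one:

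- $(0,1,0,0)$ is represented by $(x+z_1)\otimes e_0$.
- $(0,0,1,0)$ is represented by $(x^{(0)}+z_2)\otimes e_2$.
- If $(\lambda x,\mu)$ is admissible, then $(\lambda,0,0,\mu)$ is represented by $(b+\lambda z_0)\otimes c$. Here $b,c$ come from Lemma 11(c), with $c\in e_1+H$.

By Lemma 10(a), these elements span $L(x)/J'$. Since $J'$ is also spanned by rank-1 matrices, $L(x)$ is a cover of excess one.

*A cover gives a solution.* Let $\widetilde L$ be a cover of excess at most one. Its projection to $Z\otimes\mathbb F^m$ is a cover of $L_Z$ of excess at most one, so it equals $L_Z^*$ by Lemma 12. Counting dimensions shows that the kernel of this projection is $L_1$.

In every element of $L_Z^*$, the $z_1$-row is a multiple of $e_0$ and the $z_2$-row is a multiple of $e_2$. Some rank-1 element of $\widetilde L$ has a nonzero $z_1$-row. Its second factor is then a multiple of $e_0$, and its $z_2$-row vanishes. After scaling and subtracting an element of $J'$, we obtain $(v+z_1)\otimes e_0\in\widetilde L$ with $v\in V_0$. Similarly, $(b'+z_2)\otimes e_2\in\widetilde L$ for some $b'\in V_1$.

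Since $z_1\otimes e_0-z_2\otimes e_2\in L$, it follows that $v\otimes e_0-b'\otimes e_2\in L_1$. So $e_2$ reaches $(v,\mu)$ for some $\mu$. By Lemma 11(a,b), $v$ is a vector $x\in X$. Comparing dimensions gives $\widetilde L=L(x)$.

Now take a rank-1 element of $L(x)$ with second factor $c$, and write it in the form (7). Then $c$ reaches $((\lambda_0+\lambda_1+\lambda_2)x,\mu)$. By Lemma 11, either $\mu=0$ or this pair is admissible. The rank-1 elements span $L(x)$, so their coordinates $\mu$ span $Y$. Lemma 10(b) gives a solution of (4). ∎

## 5 Conclusion

The side length $n_1$ can be removed from the exponent of (1). In general this costs a double exponential in the remaining side lengths, unless NP has subexponential algorithms, and the difficulty appears as soon as $R=n_0+1$. For 3-dimensional tensors over a fixed finite field, the exponent can instead be made cubic in $R-n_1$, with no other dependence on the shape.

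We have not implemented the algorithms. Their constants are large, and they do not help with small instances such as $3\times3$ matrix multiplication. It would be interesting to lower the cubic exponent in Theorem 2 to a quadratic one, to remove the factor $q^2$ from that exponent, and to extend the theorem to $D>3$.

## References

1. J. Yang. Faster search for tensor decomposition over finite fields. arXiv, February 2025.
2. J. Yang. New results in canonical polyadic decomposition over finite fields. M.Eng. thesis, MIT, 2025. arXiv:2505.09824.
3. C. Wang. A lower bound of 21 for $3\times3$ matrix multiplication over $\mathbb F_2$. arXiv:2609.06725.
4. V. Bhargava, S. Saraf and I. Volkovich. Reconstruction algorithms for low-rank tensors and depth-3 multilinear circuits. STOC 2021.
5. S. Peleg, A. Shpilka and B. L. Volk. Tensor reconstruction beyond constant rank. ITCS 2024.
6. P. Koiran. An efficient uniqueness theorem for overcomplete tensor decomposition. arXiv:2404.07801.
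7. P. K. Kothari, A. Moitra and A. S. Wein. Overcomplete tensor decomposition via Koszul–Young flattenings. arXiv:2411.14344.
8. V. Strassen. Rank and optimal computation of generic tensors. *Linear Algebra Appl.* 52/53, 1983.
9. J. Ja'Ja'. Optimal evaluation of pairs of bilinear forms. *SIAM J. Comput.* 8, 1979.
10. J. Håstad. Tensor rank is NP-complete. *J. Algorithms* 11, 1990.
11. M. Schaefer and D. Štefankovič. The complexity of tensor rank. arXiv:1612.04338.
12. Y. Shitov. How hard is the tensor rank? arXiv:1611.01559.
13. J. E. Hopcroft and L. R. Kerr. On minimizing the number of multiplications necessary for matrix multiplication. *SIAM J. Appl. Math.* 20, 1971.
14. A. R. Woods. Unsatisfiable systems of equations, over a finite field. FOCS 1998.
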